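\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\bar\zeta}
\newcommand{\Us}{U^{\sharp}}
\newcommand{\Fs}{F^{\sharp}}
\newcommand{\pf}{\noindent{\bf Proof: }}

\begin{document}
\title{Occam's Razor For Families With Arbitrarily Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The razor of a parametric family is a deterministic index introduced by
Balasubramanian. He showed that, for a fixed number of parameters, each
coefficient in the expansion of the log Bayesian evidence converges in
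probability to its counterpart for the log razor. We compare the two
quantities themselves, with no restriction on the number of parameters.
Only an effective dimension $d$, determined by the family, the prior and
the sample size $N$, enters the estimates. For $d\le c_0N$ we expand the
expected difference to any order $L$, with remainder $O(d^{L+1}/N^L)$.
We also show that the random part of the difference is a sum of
independent variables plus one quadratic form in the score, up to an
error $O(d/\sqrt N)$ in every moment. Both errors are of optimal order.
Convergence term by term persists, with a rate, for $d\le N^{1-\delta}$.
The family need not contain the true distribution, and no convexity or
regression structure is required.
\end{abstract}

\section{Introduction}

A Bayesian who has to choose between families of distributions needs no
separate rule of economy, since averaging the likelihood over the
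parameters already charges each family for its flexibility.
Balasubramanian measured this charge by the {\it razor}, in which the
likelihood of $N$ outcomes is replaced by $e^{-ND(t\|\Theta)}$, with $t$
the true distribution.(\cite{bala}) Write $\chi_N$ for minus the log
razor and $\chi_E$ for minus the log evidence, less the entropy of the
sample. His main theorem says that the coefficients in the large $N$
expansion of $\chi_E$ converge in probability to those of $\chi_N$. It
concerns one fixed family and gives no estimate of $\chi_E-\chi_N$. He
left open the expected value of $\chi_E$ beyond the constant term.

The terms beyond the constant matter most when there are many
parameters, for then they are not small. The strongest published result
that we know of in that setting is due to Katsevich and Katsevich. They
expand the logarithm of a $d$ dimensional Laplace integral with remainder
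$d^{L+1}/N^L$, provided this ratio is small and the derivatives of the
exponent have bounded operator norms.(\cite{kk}) The last condition is
natural for the razor, but it fails for the likelihoods of ordinary
models such as logistic regression once $d$ is large. Moreover, expanding
each of two integrals about its own peak does not say how they are
related.

In this paper we relate them. Let $d$ be the effective number of
parameters, which is the actual number unless the prior has a Gaussian
factor. Under moment conditions on the directional derivatives of the log
likelihood of one outcome, we prove that for $d\le c_0N$ and every $L$,
\begin{equation}\label{eq:intro}
\chi_E=\chi_N+W-\tfrac12|\xi|^2+\sum_{k=1}^{L-1}\frac{a_k}{N^k}
+\cO\Bigl(\frac{d}{\sqrt N}+\frac{d^{L+1}}{N^L}\Bigr).
\end{equation}
Here $W$ is the centered log loss at the peak of the razor, $\xi$ is the
standardized score there, and the $a_k=O(d^{k+1})$ are deterministic. The
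error bound holds in every moment, and its first term disappears on
taking expectations. The actual number of parameters does not enter and
may exceed $N$ by any amount.

Section~\ref{sec:qual} describes the problem qualitatively. In
Section~\ref{sec:constr} we state the hypotheses and remove the part of
the parameter space where the likelihood is rough.
Section~\ref{sec:count} explains how to count powers of $d$.
Section~\ref{sec:exp} contains the main result, Theorem~\ref{th:main},
and the extension of the term by term statement, Theorem~\ref{th:terms}.
In Section~\ref{sec:meaning} we compute $a_1$, give examples, show that
the errors cannot be improved, and discuss earlier work.

\section{How Close Can The Evidence Be To The Razor?}
\label{sec:qual}

This section is only motivation. The posterior is spread over a region of
radius $\eps=\sqrt{d/N}$ in the information metric, and sampling noise
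displaces it by a similar amount. The term of order $1/N^k$ should
therefore have size $N\eps^{2k+2}=d^{k+1}/N^k$. If $d=N^{0.9}$, eight of
these ``corrections'' diverge. One may hope that they are nearly
deterministic, so that a corrected razor still predicts the evidence.

The obstacle is that a sample likelihood is much rougher than its mean.
In a regression with standard Gaussian covariates $x_i\in\RR^d$, the
$k$th derivative of the average log likelihood is an average of multiples
of $x_i^{\otimes k}$. In the direction of $x_1$ a single outcome
contributes about $d^{k/2}/N$. So if $d$ is any positive power of $N$,
the high derivatives are unbounded. When there are more parameters than
outcomes, even the second derivative need not be uniformly close to its
mean.

The posterior, however, should not point along any one outcome. To use
this we realize a posterior sample as a stationary Langevin process
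driven by noise independent of the data. Deleting one outcome hardly
moves this process. It can therefore be inserted into the derivatives of
that outcome's likelihood as though it were a fixed vector.

\section{Construction of The Comparison}
\label{sec:constr}

\subsection{The Razor and The Effective Dimension}

Let $E=(X_1,\ldots,X_N)$ be independent outcomes from a density $t$ with
finite entropy $h(t)$. The parameter $\Theta$ ranges over a compact
convex set $\Omega\subset\RR^n$. We assume that
$\ell(x,\Theta)=-\ln\Pr(x|\Theta)$ is continuous in $\Theta$ and that
$D(\Theta)=D(t\|\Theta)$ is finite. For a prior density $w$ put
\begin{equation}
\chi_N=-\ln\int_\Omega e^{-ND(\Theta)}w\,d\Theta,\qquad
\chi_E=-\ln\int_\Omega\Pr(E|\Theta)\,w\,d\Theta-Nh(t).
\end{equation}
Write $w=w_0e^{-q}$, where $q$ is a quadratic polynomial with Hessian
$\Lambda\ge0$. The setting of \cite{bala} has $q=0$ and $w_0$ equal to
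Jeffreys prior. Let $\Theta^*$ be an interior minimum of $ND+q$ at which
$\tilde J=\nabla^2D(\Theta^*)$ is positive definite, and define
\begin{equation}
d=\max\bigl\{1,\ \Tr\tilde J(\tilde J+\Lambda/N)^{-1}\bigr\},\qquad
\eps=\sqrt{d/N}.
\end{equation}
The trace is MacKay's number of well determined
parameters.(\cite{mackay}) It equals $n$ when $q=0$.

We use affine coordinates $\theta$ in which $\Theta^*=0$ and
$\tilde J+\Lambda/N=I$. Besides the Euclidean norm $|u|$ there is the
information norm $|u|_J=(u^T\tilde Ju)^{1/2}$. With $e_\mu$ the
coordinate vectors,
\begin{equation}\label{eq:norms}
|u|_J\le|u|,\qquad \sum_{\mu=1}^n|e_\mu|_J^2\le d .
\end{equation}
For a tensor $T$ let $\|T\|_J$ be the supremum of $|T[u_1,\ldots,u_k]|$
over $|u_j|_J\le1$. For a matrix, $\|\cdot\|$ is the Euclidean operator
norm. The sampling noise is
\[
\zeta_i(\theta)=\ell(X_i,\theta)-\ell(X_i,0)-D(\theta)+D(0),\qquad
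\bz=\frac1N\sum_i\zeta_i .
\]
For a random variable, $\|Z\|_p$ is the $L^p$ norm and
$\|Z\|_{\exp}=\inf\{a>0:\EE e^{|Z|/a}\le2\}$.

Our hypotheses involve constants $K\ge3$ and $K_{k,p}$. Let
$B=\{|\theta|_J\le1/K\}$.
\begin{itemize}
\item[(H1)] $B\subset\Omega\subset\{|\theta|_J\le K\}$, and for
$\theta,\theta'\in\Omega$,
\[
D(\theta)-D(0)-\nabla D(0)\cdot\theta\ge|\theta|_J^2/K,\qquad
\|\zeta_1(\theta)-\zeta_1(\theta')\|_{\exp}\le K|\theta-\theta'|_J .
\]
\item[(H2)] $\ell(x,\cdot)$ is smooth on $B$. For $k\ge2$ put
\[
S_k(x;u_1,\ldots,u_k)=\sup_{\theta\in B}
|\nabla^k\ell(x,\theta)[u_1,\ldots,u_k]| .
\]
For all fixed vectors with $|u_j|_J\le1$ and all $p<\infty$,
\[
\|S_k(X_1;u_1,\ldots,u_k)\|_p\le K_{k,p},\qquad
\|S_2(X_1;u_1,u_2)\|_{\exp}\le K .
\]
\item[(H3)] $w_0\le e^{Kd}w_0(0)$ on $\Omega$. On $B$ the function
$\ln w_0$ is smooth, with $\|\nabla^k\ln w_0\|_J\le K_{k,1}d$ for
$k\ge1$.
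\end{itemize}
In (H2) the directions are chosen before the outcome is drawn. The factor
$d$ in (H3) leaves room for Jeffreys prior, whose logarithm is a trace.
By (H1) and (H2) we may differentiate under the expectation inside $B$,
and $\|\nabla\zeta_1(\theta)\cdot u\|_{\exp}\le K|u|_J$ there.

Constants $C,c>0$ may depend on $K$, the $K_{k,p}$, and the orders of
the expansions and moments in question. {\it They never depend on $n$,
$d$ or $N$, or otherwise on the model.} We write $Z=\cO(a)$ if
$\||Z|\|_p\le C_pa$ for every $p<\infty$. Throughout, $d\le c_0N$, where
$c_0$ is fixed in this section and depends only on the constants in the
hypotheses. Since $d\ge1$, a small $c_0$ also makes $N$ large. We use
Bernstein's inequality in the form
\begin{equation}\label{eq:bern}
\EE e^{\lambda N|\bar Z|}\le2e^{C\lambda^2a^2N}\qquad(0\le\lambda a\le c)
\end{equation}
for the mean $\bar Z$ of $N$ independent centered variables with
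$\|Z_i\|_{\exp}\le a$.

Let $\gamma$ be the normal law $N(0,I/N)$ on $\RR^n$, and put
\begin{gather*}
V(\theta)=D(\theta)-D(0)-\nabla D(0)\cdot\theta-\tfrac12|\theta|_J^2,
\qquad P=-\frac1N\ln\frac{w_0}{w_0(0)},\\
U=V+P+\bz,\qquad F=-\ln\int_\Omega e^{-NU}d\gamma,\\
W=\sum_i\bigl[\ell(X_i,0)-\EE\,\ell(X_i,0)\bigr],\qquad
\xi=\sqrt N\,\nabla\bz(0).
\end{gather*}
Let $F_0$ be $F$ with $\bz$ set to zero. The origin is a critical point
of $ND+q$, so this function equals $N(\frac12|\theta|^2+V)$ plus a
constant. Hence
\begin{equation}\label{eq:diff}
\chi_E-\chi_N=W+F-F_0 .
\end{equation}

\subsection{Removing The Rough Part of The Likelihood}

For constants $0<\rho\le1/(4K)$ and $\eta>0$, the {\it rough set} is
\[
\cB=\bigl\{\theta:\ |\theta|_J\le2\rho,\ \
\max(|\bz(\theta)|,|\nabla\bz(\theta)|,\|\nabla^2\bz(\theta)\|)>\eta\bigr\}.
\]
It need not be empty, but it is unlikely to come near a point chosen in
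advance. A net argument would bring in $n$, so we use Gaussian
perturbations in place of a net.

\begin{lemma}\label{lem:rough}
Given $\rho$ and $\eta$ there is $b>0$ such that, if $d/N$ is small
enough, $\Pr(\dist(\theta_0,\cB)\le3)\le Ce^{-bN}$ for every
$\theta_0\in\RR^n$. The distance is Euclidean.
\end{lemma}
\pf Put $\eta'=\eta/12$. By (H2) there is a constant $r\le\rho$ such
that, for $|z|_J\le r$ and $|u|_J,|v|_J\le2$, the variables
\begin{equation}\label{eq:three}
S_2(X;z,z),\qquad S_2(X;u,z),\qquad\min\{2S_2(X;u,v),\,S_3(X;u,v,z)\}
\end{equation}
have means at most $\eta'/2$. All three have $\|\cdot\|_{\exp}\le C$. Let
$\mathcal E'$ be the set of such triples $(z,u,v)$ for which one of the
three sample means exceeds $\eta'$. Let $\mathcal E$ be the set of
triples $(y,u,v)$ with $|y|_J\le3\rho$ and $|u|_J,|v|_J\le2$ for which
one of $|\bz(y)|$, $|\nabla\bz(y)\cdot u|$, $|\nabla^2\bz(y)[u,v]|$
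exceeds $\eta'$. By (\ref{eq:bern}), a fixed triple lies in either set
with probability at most $Ce^{-2bN}$, for some $b>0$.

Let $\pi=N(0,\omega I)$ on $\RR^{3n}$, with $\omega=r^2/(12d)$. By
Fubini's theorem and Markov's inequality, outside an event of probability
$Ce^{-bN}$ both $\mathcal E'$ and $\mathcal E-(\theta_0,0,0)$ have
$\pi$-measure at most $e^{-bN}$. Fix such a sample. The Cauchy--Schwarz
inequality gives $\pi(\cS+y)\le\pi(\cS)^{1/2}e^{|y|^2/2\omega}$ for any
set $\cS$. So for small $d/N$, every translate of these two sets by a
vector of length at most $5$ has measure at most $1/100$.

Now let $|\theta-\theta_0|\le4$, $|\theta|_J\le2\rho$ and $|u|=|v|=1$.
Draw $(z,z',z'')$ from $\pi$. By (\ref{eq:norms}), each of the three
vectors has information norm above $r$ with probability at most $1/12$.
Since $3/12+12/100<1$, there is a draw in which all three norms are at
most $r$ and
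\[
(\theta\pm z,\bar u,\bar v)\notin\mathcal E,\quad
(z,\bar u,\bar v)\notin\mathcal E'
\quad\mbox{for all }\bar u\in\{u+z',z'\},\ \bar v\in\{v+z'',z''\}.
\]
Compare $\bz(\theta)$ with the average of $\bz(\theta\pm z)$, and compare
$\nabla\bz(\theta)\cdot\bar u$ and $\nabla^2\bz(\theta)[\bar u,\bar v]$
with their values at $\theta+z$. By Taylor's theorem each difference is
at most the sample mean plus the expectation of the corresponding
variable in (\ref{eq:three}). So each of the three quantities is at most
$3\eta'$ in absolute value. Writing $u=(u+z')-z'$ and $v=(v+z'')-z''$
gives the bound $12\eta'=\eta$ in the directions $u,v$. Hence
$\theta\notin\cB$. $\Box$

\medskip
We cut off the rough set by the regularization of Lasry and
Lions.(\cite{ll}) If $f$ is bounded and uniformly continuous on a Hilbert
space, their theorem says that
\[
\psi(\theta)=\sup_y\inf_z\{f(z)+100|z-y|^2-200|y-\theta|^2\}
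\]
has a gradient that is Lipschitz with an absolute constant. Take
$f=\min\{1,\max\{0,3\dist(\cdot,\cB)-1\}\}$. Then $0\le\psi\le1$, so
$\nabla\psi$ is also bounded by an absolute constant. Only points $z$
within $1/5$ of $\theta$ matter in the formula. Thus $\psi=0$ within
distance $1/10$ of $\cB$, and $\psi=1$ at distance $1$ or more.

Let $\kappa$ be a fixed smooth function of $|\theta|_J^2/\rho^2$ with
values in $[0,1]$, equal to $1$ for $|\theta|_J\le\rho$ and to $0$ for
$|\theta|_J\ge2\rho$. Define
\[
\Us=\kappa\,(V+P+\psi\bz),\qquad \Fs=-\ln\int_{\RR^n}e^{-N\Us}d\gamma .
\]
The value, gradient and Hessian of $\kappa V$ are at most $C\rho$,
because $V$ vanishes to third order at the origin. Those of
$\kappa\psi\bz$ are at most $C_\rho\eta$ almost everywhere, and those of
$\kappa P$ are at most $C_\rho d/N$. Choose $\rho$, then $\eta<\rho/2$,
and then $c_0$, so that all these bounds are below $1/8$. For
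{\it every} sample we then have
\begin{equation}\label{eq:lip}
|\Us|\le1,\qquad|\nabla\Us|\le1,\qquad
|\nabla\Us(\theta)-\nabla\Us(\theta')|\le\tfrac12|\theta-\theta'| .
\end{equation}

\begin{lemma}\label{lem:local}
If $c_0$ is small enough, $F-\Fs=\cO(N^{-m})$ for every $m$.
\end{lemma}
\pf Extend $\zeta_i$ to $\RR^n$ by composing it with the projection onto
$\Omega$ in the information norm. The increment bound in (H1) then holds
everywhere, and $\|\zeta_i(\theta)\|_{\exp}\le K^2$. Since
$0\le\tilde J\le I$, for $0\le\beta<1$ we have
\begin{equation}\label{eq:gauss}
\int e^{\beta N|\theta|_J^2/2}d\gamma=\det(I-\beta\tilde J)^{-1/2}
\le(1-\beta)^{-d/2}.
\end{equation}
Take $\beta=1-2/K$ and a constant $\nu>2$ with $\beta<1-2/\nu$, and put
$Z=\int e^{\nu N|\bz|}d\gamma$. Both $U$ and $\Us$ are at least
$-\beta|\theta|_J^2/2-Kd/N-|\bz|$. By H\"older's inequality, a set $\cS$
contributes at most $e^{Cd}(Z\gamma(\cS))^{1/\nu}$ to $e^{-F}$ or to
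$e^{-\Fs}$. On $\{|\theta|_J\le\rho\}$, which has measure at least $1/2$,
both potentials are at most $C|\theta|_J^2+Cd/N+|\bz|$. By Jensen's
inequality both integrals are therefore at least $e^{-Cd}Z^{-2/\nu}$. The
potentials agree outside $\cS=\{|\theta|_J>\rho\}\cup\{\psi\ne1\}$, so
\begin{equation}\label{eq:FF}
|F|,\,|\Fs|\le Cd+\ln Z,\qquad
|F-\Fs|\le e^{Cd}\bigl(Z^3\gamma(\cS)\bigr)^{1/\nu}.
\end{equation}
By (\ref{eq:gauss}) and Lemma~\ref{lem:rough},
$\EE\gamma(\cS)\le Ce^{-b'N}$ for a constant $b'>0$ that is unaffected by
decreasing $c_0$.

It remains to bound $Z$. Let $\lambda$ be a small constant, let
$k=2\nu/\lambda$, and let $z$ be an independent $N(0,kI/N)$ vector. Put
$\bz_*(\theta)=\EE_z\bz(\theta+z)$ and
\[
Z_1=\int e^{2\nu N|\bz-\bz_*|}d\gamma,\qquad
Z_2=\int\EE_ze^{2\lambda N|\bz(\theta+z)|}d\gamma(\theta).
\]
Nelson's hypercontractive inequality says that conditional expectation
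between isotropic Gaussian vectors, with squared correlation at most
$1/(k-1)$, is a contraction from $L^2$ to $L^k$.(\cite{nelson}) The
squared correlation of $\theta$ and $\theta+z$ is $1/(k+1)$. Therefore
\[
\int e^{2\nu N|\bz_*|}d\gamma
\le\int\bigl(\EE_ze^{\lambda N|\bz(\theta+z)|}\bigr)^kd\gamma
\le Z_2^{k/2},\qquad\mbox{and so}\qquad Z^2\le Z_1Z_2^{k/2}.
\]
The summands of $\bz-\bz_*$ have $\|\cdot\|_{\exp}\le K\sqrt k\,\eps$. So
(\ref{eq:bern}) gives $\EE Z_1\le2e^{Ckd}$ for small $d/N$, and also
$\EE Z_2\le2e^{C\lambda^2N}$. For every $x>0$, with probability at least
$1-4e^{-x}$,
\[
0\le\ln Z\le Ckd+C\lambda N+kx .
\]
In particular $\ln Z=\cO(N)$. Choose $\lambda$, and then $x/N$ and $c_0$,
small. Outside an event of probability $Ce^{-cN}$ we get
$\ln Z\le b'N/12$ and $\gamma(\cS)\le e^{-b'N/2}$, and the second bound
in (\ref{eq:FF}) is exponentially small. On the exceptional event use the
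first bound and the Cauchy--Schwarz inequality. $\Box$

\medskip
A superscript $(i)$ will mean that an object is built from
$\bz^{(i)}=\bz-\zeta_i/N$ in place of $\bz$, so that it does not involve
$X_i$. Lemma~\ref{lem:rough} and (\ref{eq:lip}) hold for $\cB^{(i)}$ and
$U^{\sharp(i)}$, with the same proofs.

\section{Geometry of The Perturbation Series}
\label{sec:count}

\subsection{How To Count Powers of The Dimension}

A {\it network} is a finite collection of tensors, called vertices, in
which each slot is either filled with a given vector or contracted with
another slot. The contractions are the edges of a multigraph. Its number
of {\it cycles} is edges minus vertices plus components. Such a network
is {\it closed} and its value is a number. A {\it rooted} network has in
addition one free slot, and its value is a vector.

A vertex is {\it noisy} if it is $\nabla^k\bz(0)$ for some $k\ge1$. The
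other vertices and the inserted vectors are deterministic, and the
product of their information norms is the {\it size} of the network.
Constants may depend on the shape of the network.

\begin{lemma}\label{lem:count}
Let $T$ be a network of size $a$ with $j$ noisy vertices.
\begin{itemize}
\item[(a)] If $T$ is closed and has no cycles, then
$\EE T=\sum_{j/2\le m\le j}\alpha_mN^{-m}$ with $|\alpha_m|\le Cad^m$.
Each $\alpha_m$ is a fixed linear combination of contractions of the
deterministic ingredients with joint moments of the
$\nabla^k\zeta_1(0)$.
\item[(b)] If $T$ is closed and has $l$ cycles, then
$T=\cO(ad^l\eps^j)$.
\item[(c)] If $T$ is a rooted tree, then $T=\cO(a\eps^j)$ and
$T-T^{(i)}=\cO(a\eps^j/\sqrt N)$.
\end{itemize}
\end{lemma}
\pf First take $j=0$. An end vertex of a tree defines a vector $v$ whose
Euclidean norm, and hence $|v|_J$, is at most the size of that vertex
with its inserted vectors. Removing end vertices one at a time bounds a
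closed forest by its size. An edge can be cut by inserting $e_\mu$ at
both ends and summing over $\mu$, and by (\ref{eq:norms}) this multiplies
the total size by at most $d$. So a closed deterministic network with $l$
cycles is at most $ad^l$.

For (a), write each noisy vertex as a sum over outcomes, and group the
terms by the partition of the noisy vertices into blocks with equal
index. A block with one element has mean zero, so only partitions with
$k\le j/2$ blocks contribute. Each has weight
$N^{-j}N(N-1)\cdots(N-k+1)$, which involves powers $N^{-m}$ with
$m\ge j-k$. Taking the expectation merges each block into one vertex.
This vertex is a joint moment of derivatives of $\zeta_1$, and its
information norm is at most $C$ by H\"older's inequality. The merged
network has at most $j-k$ cycles, so its value is at most $Cad^{j-k}$.
This proves (a), and shows that $|\EE T|\le Ca\eps^j$.

For (b), cut $l$ edges and apply this last bound to an even number $p$ of
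disjoint copies of each resulting forest. For the first claim in (c),
note that $|T|^p$ is a forest of $p/2$ trees, each made of two copies of
$T$ joined at their roots.

Finally, $T-T^{(i)}$ is a sum of trees $T'$ in which $m\ge1$ of the noisy
vertices come from $\zeta_i/N$ and the others from $\bz^{(i)}$. In
$\EE|T'|^p$ first merge the $pm$ vertices with index $i$. They meet all
$p/2$ components, so this creates only $pm-p/2$ cycles. Treating the
other noisy vertices as before gives
\[
\EE|T'|^p\le Ca^pN^{-pm}d^{pm-p/2}\eps^{p(j-m)}
=C\bigl(a\eps^{j+m}/\sqrt d\bigr)^p
\le C\bigl(a\eps^j/\sqrt N\bigr)^p.\qquad\Box
\]

\subsection{Vectors That Hardly Depend On One Outcome}

Let $v$ be a function of the data and of some independent randomness.
Call $v$ {\it stable of size $a$} with respect to $X_i$ if
$|v|_J=\cO(a)$ and $v-v^{(i)}=\cO(a/\sqrt d)$ for some $v^{(i)}$ that
does not involve $X_i$.

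\begin{lemma}\label{lem:stable}
If $k\ge2$ and $v_1,\ldots,v_k$ are stable of sizes $a_1,\ldots,a_k$ with
respect to $X_i$, then $S_k(X_i;v_1,\ldots,v_k)=\cO(a_1\cdots a_k)$.
\end{lemma}
\pf The function $S_k$ is a seminorm in each argument. Split
$v_j=v_j^{(i)}+y_j$, and consider the term with $y_j$ in the first $m$
slots. By the Cauchy--Schwarz inequality it is at most
\[
|y_1|\cdots|y_m|\Bigl(\sum_{\mu_1,\ldots,\mu_m}
S_k(X_i;e_{\mu_1},\ldots,e_{\mu_m},v^{(i)}_{m+1},\ldots,v^{(i)}_k)^2
\Bigr)^{1/2}.
\]
Condition on everything but $X_i$. Then (H2), (\ref{eq:norms}) and
Minkowski's inequality show that the last factor is
$\cO(d^{m/2}a_{m+1}\cdots a_k)$. H\"older's inequality finishes the
proof. $\Box$

\section{Expansion of Bayes Rule About The Razor}
\label{sec:exp}

\subsection{A Perturbative Solution of The Langevin Equation}

Let $\phi_\sigma$, $\sigma\in\RR$, be the stationary Ornstein--Uhlenbeck
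process with covariance $e^{-|\sigma-\sigma'|}I/N$, independent of the
data. Note that $|\phi_\sigma|_J=\cO(\eps)$. Put
$(\cG f)_\sigma=\int_0^\infty e^{-r}f_{\sigma-r}\,dr$. For $0\le s\le1$
consider
\begin{equation}\label{eq:lang}
\theta=\phi-s\,\cG\nabla\Us(\theta).
\end{equation}
By (\ref{eq:lip}) this is a contraction for $\theta-\phi$ in the supremum
norm. Its solution is stationary, depends only on the data and the past
of $\phi$, and satisfies $|\theta-\phi|\le1$. Given the data, it is the
Langevin diffusion at temperature $1/N$ in the strongly convex potential
$\frac12|\theta|^2+s\Us$. Its law at any time is thus proportional to
$e^{-Ns\Us}d\gamma$. Differentiating $-\ln\int e^{-Ns\Us}d\gamma$ in $s$
gives
\begin{equation}\label{eq:thermo}
\Fs=N\int_0^1\EE_\phi\,\Us(\theta)\,ds .
\end{equation}
We omit the time index, by stationarity. All bounds are uniform in $s$.

To solve (\ref{eq:lang}) formally, put $U_\tau=V+\tau\bz+\tau^2P$ and
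look for a power series $\theta(\tau)=\sum_{j\ge1}\tau^j\theta_{[j]}$
with $\theta(\tau)=\tau\phi-s\cG\nabla U_\tau(\theta(\tau))$. Let $g_j$
and $u_j$ be the coefficients of $\tau^j$ in
$\nabla U_\tau(\theta(\tau))$ and in $U_\tau(\theta(\tau))$. Since $V$
vanishes to third order, $g_j$ involves only
$\theta_{[1]},\ldots,\theta_{[j-1]}$, and we obtain the recursion
\[
\theta_{[1]}=\phi-s\nabla\bz(0),\qquad
\theta_{[j]}=-s\,\cG g_j\quad(j\ge2).
\]
By induction, $g_j$ is a finite linear combination of time averages of
rooted trees, and $u_j$ is such a combination of closed trees. The
coefficients are universal polynomials in $s$. The vertices are
derivatives of $V$, $\bz$ and $P$ at the origin, and the inserted vectors
are values of $\phi$. Every tree has {\it weight} $j$, where an inserted
$\phi$ counts one, a noisy vertex one, and a vertex of $P$ two.
Conditioning on $\phi$ and applying Lemma~\ref{lem:count}, a tree of
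weight $j$ is $\cO(\eps^j)$. Likewise $\theta_{[j]}$ is stable of size
$\eps^j$ with respect to every outcome.

\begin{lemma}\label{lem:lang}
For every $i$ and every $M\ge1$,
\[
\theta-\theta^{(i)}=\cO(\sqrt d/N),\qquad
\theta-\sum_{j=1}^M\theta_{[j]}=\cO(\eps^{M+1}).
\]
In particular $\theta$ is stable of size $\eps$. The same holds if any of
$\phi$, $P$, $\bz$ is replaced by zero throughout.
\end{lemma}
\pf Subtract the two copies of (\ref{eq:lang}). By (\ref{eq:lip}) and
stationarity,
\[
\||\theta-\theta^{(i)}|\|_p\le
2\||\nabla(\Us-U^{\sharp(i)})(\theta^{(i)})|\|_p .
\]
Since $\phi$ is independent of the data, Lemma~\ref{lem:rough} shows that
outside an event of probability $Ce^{-bN}$,
\begin{equation}\label{eq:agree}
\psi=\psi^{(i)}=1\quad\mbox{on the ball of radius $2$ about $\phi$.}
\end{equation}
On that ball $\Us-U^{\sharp(i)}=\kappa\zeta_i/N$. For a fixed $y$ we have
$\nabla(\kappa\zeta_i)(y)=\cO(\sqrt d)$ by (\ref{eq:norms}), and
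$\theta^{(i)}$ is independent of $X_i$. On the exceptional event we use
$|\nabla\Us|\le1$. This proves the first claim.

Put
\[
\tilde\theta=\sum_{j\le M}\theta_{[j]},\qquad g=\sum_{j\le M}g_j,\qquad
\Delta=\theta-\tilde\theta,\qquad R=\nabla\Us(\tilde\theta)-g .
\]
Then $\tilde\theta=\phi-s\cG g$. Both $\Delta$ and $R$ are $\cO(1)$, and
$\Delta$ is stable of size $1$ by the first claim. The process $\Delta$
is differentiable in time, with
\[
\dot\Delta=-\Delta-s[\nabla\Us(\theta)-\nabla\Us(\tilde\theta)]-sR,
\qquad\mbox{so}\qquad
\frac{d}{d\sigma}|\Delta|^2\le-|\Delta|^2+2|R\cdot\Delta| .
\]
Integrating over a unit of time and using stationarity gives
\begin{equation}\label{eq:energy}
\||\Delta|^2\|_p\le2\|R\cdot\Delta\|_p .
\end{equation}
The point of this inequality is that only one component of $R$ has to be
small.

Consider the event on which (\ref{eq:agree}) holds,
$|\tilde\theta|_J<\rho$ and $|\tilde\theta-\phi|\le1$. By Markov's
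inequality its complement has probability at most $C_m\eps^m$ for every
$m$, and so contributes $\cO(\eps^{M+1})$ to $R\cdot\Delta$. On the
event, $\Us=U$ near $\tilde\theta$. Expand
$\nabla U(\tilde\theta)\cdot\Delta$ about the origin to degree $M$ in
$\tilde\theta$. The Taylor polynomial of $\nabla U$ at $\tilde\theta$
differs from $g$ by rooted trees of weight greater than $M$, which are
$\cO(\eps^{M+1})$. The Taylor remainder is at most
\[
\frac1N\sum_iS_{M+2}(X_i;\tilde\theta,\ldots,\tilde\theta,\Delta)
+C|\tilde\theta|_J^{M+1}|\Delta|_J ,
\]
and this is $\cO(\eps^{M+1})$ by Lemma~\ref{lem:stable}. Thus
(\ref{eq:energy}) gives $\Delta=\cO(\eps^{(M+1)/2})$. Apply this with
$2M+1$ in place of $M$, and recall that $\theta_{[j]}=\cO(\eps^j)$ for
$j\ge2$. The second claim follows. $\Box$

\begin{lemma}\label{lem:series}
Let $Q_j=N\int_0^1\EE_\phi u_j\,ds$. Then $Q_2=-\frac12|\xi|^2$, and for
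every $M\ge2$,
\[
F=\sum_{j=2}^MQ_j+\cO(N\eps^{M+1}).
\]
The same expansion holds for $F_0$, with $\bz$ set to zero in the $Q_j$.
\end{lemma}
\pf By (\ref{eq:lip}) and Lemma~\ref{lem:lang},
$\Us(\theta)=\Us(\tilde\theta)+\cO(\eps^{M+1})$. The complement of the
event in the last proof is again negligible. On the event, expand
$\Us(\tilde\theta)=U(\tilde\theta)$ to degree $M$. The polynomial differs
from $\sum_{j\le M}u_j$ by closed trees of weight greater than $M$, and
the remainder is $\cO(\eps^{M+1})$ by Lemma~\ref{lem:stable}. Now use
(\ref{eq:thermo}) and Lemma~\ref{lem:local}. Finally, $u_1=0$ and
$u_2=\nabla\bz(0)\cdot(\phi-s\nabla\bz(0))$, which gives $Q_2$. $\Box$

\subsection{The Expected and The Typical Behaviour}

We can now prove the main result. Let $\Sigma$ be the covariance matrix
of the score $\nabla\ell(X_1,\Theta^*)$.

\begin{theorem}\label{th:main}
Assume (H1)--(H3) and $d\le c_0N$, with the number $n$ of parameters
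arbitrary. There are numbers $a_k$, with $|a_k|\le C_kd^{k+1}$ and
$a_0=-\frac12\Tr\Sigma(\tilde J+\Lambda/N)^{-1}$, such that for every
$L\ge1$,
\begin{equation}\label{eq:mean}
\Bigl|\EE\chi_E-\chi_N-\sum_{k=0}^{L-1}\frac{a_k}{N^k}\Bigr|
\le C_L\frac{d^{L+1}}{N^L}.
\end{equation}
Each $a_k$ is a universal linear combination of contractions, by the
matrix $(\tilde J+\Lambda/N)^{-1}$, of joint moments of derivatives of
$\ell(X_1,\cdot)$ and of derivatives of $\ln w_0$, all taken at
$\Theta^*$. Moreover, for every $p<\infty$,
\begin{equation}\label{eq:fluct}
\Bigl\|\chi_E-\EE\chi_E-W+\tfrac12\bigl(|\xi|^2-\EE|\xi|^2\bigr)\Bigr\|_p
\le C_p\frac{d}{\sqrt N}.
\end{equation}
Together these give (\ref{eq:intro}).
\end{theorem}
\pf Consider a tree in $u_j$ with $m_1$ insertions of $\phi$, $m_2$ noisy
vertices and $m_3$ vertices of $P$, so that $j=m_1+m_2+2m_3$. Its mean
vanishes if $m_1$ is odd. Otherwise take out the factor $N^{-m_1/2-m_3}$
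and apply Lemma~\ref{lem:count}(a) given $\phi$, using
$|\sqrt N\phi|_J=\cO(\sqrt d)$ and (H3). We find
\[
\EE Q_j=\sum_{k\ge j/2-1}b_{j,k}N^{-k},\qquad|b_{j,k}|\le Cd^{k+1},
\]
where the sum is finite. By Wick's formula for $\phi$, the $b_{j,k}$ are
combinations of the kind stated. Let $b^0_{j,k}$ be their values for
$\bz=0$, and put $a_k=\sum_{j\le2k+2}(b_{j,k}-b^0_{j,k})$. Then
(\ref{eq:diff}) and Lemma~\ref{lem:series} with $M=2L+1$ give
(\ref{eq:mean}), and $a_0=\EE Q_2$.

For (\ref{eq:fluct}) take $s=1$ and write $y_i=\nabla\zeta_i(0)$, so that
$y_i=\cO(\sqrt d)$. By Jensen's inequality, $\Fs-F^{\sharp(i)}$ lies
between the two values of
\[
N\,\EE_\phi(\Us-U^{\sharp(i)})(v),\qquad v=\theta,\ \theta^{(i)} .
\]
By (\ref{eq:agree}) we may replace $N(\Us-U^{\sharp(i)})(v)$ by
$(\kappa\zeta_i)(v)$, with an exponentially small error. Both choices of
$v$ are stable of size $\eps$ with respect to $X_i$. For both,
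$y_i\cdot v=y_i\cdot\theta^{(i)}+\cO(\eps^2)$ by Lemma~\ref{lem:lang},
and $y_i\cdot\theta^{(i)}=\cO(\eps)$ by independence. Hence
Lemma~\ref{lem:stable} gives
\[
|(\kappa\zeta_i)(v)-y_i\cdot v|\le
S_2(X_i;v,v)+C|v|_J^2+C|v|_J|y_i\cdot v|=\cO(\eps^2).
\]
So $\Fs-F^{\sharp(i)}=y_i\cdot\EE_\phi\theta^{(i)}+\cO(\eps^2)$. By
Lemma~\ref{lem:lang} with $M=1$, the vector
$\EE_\phi\theta^{(i)}+\nabla\bz^{(i)}(0)$ is $\cO(\eps^2)$. It is
independent of $X_i$, so its product with $y_i$ is also $\cO(\eps^2)$. We
conclude that
\[
\Fs-F^{\sharp(i)}=-y_i\cdot\nabla\bz^{(i)}(0)+\cO(\eps^2),
\]
while
\[
\tfrac12|\xi|^2-\tfrac12|\xi^{(i)}|^2
=y_i\cdot\nabla\bz^{(i)}(0)+\frac{|y_i|^2}{2N}.
\]
Thus $Y=\Fs+\frac12|\xi|^2$ is within $\cO(\eps^2)$ of a variable that
does not involve $X_i$, for each $i$. Its martingale differences along
$X_1,\ldots,X_N$ are then $\cO(\eps^2)$, and Burkholder's inequality
gives $Y-\EE Y=\cO(\sqrt N\eps^2)=\cO(d/\sqrt N)$. Now use
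Lemma~\ref{lem:local} and (\ref{eq:diff}). $\Box$

\subsection{Convergence Term By Term}

We return to the form of the statement in \cite{bala}. Let $f$ have a
nondegenerate minimum at $y$. For the integral over a neighbourhood of
$y$, Laplace's method gives
\[
-\ln\int e^{-\nu f}w_0\,d\theta\sim\frac n2\ln\nu
+\sum_{k\ge-1}c_k\nu^{-k}\qquad(\nu\to\infty).
\]
Here $c_{-1}=f(y)$ and $c_0=\frac12\ln\det(\nabla^2f(y)/2\pi)-\ln w_0(y)$.
For $k\ge1$, $c_k$ is a universal linear combination of connected Feynman
graphs.(\cite{shun}) Their edges carry $\nabla^2f(y)^{-1}$, and their
vertices are $\nabla^mf(y)$ with $m\ge3$ and $\nabla^m\ln w_0(y)$ with
$m\ge1$. The number of cycles plus the number of vertices of $\ln w_0$ is
$k+1$.

Let $c_k^N$ be these coefficients for $f_N=D+q/N$ at the origin. Let
$c_k^E$ be those for $f_E=f_N+\bz+W/N$ at its minimum $\hat\theta$ in the
ball $|\theta|\le\rho$. With $\nu=N$, the two integrals over $\Omega$
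define $\chi_N$ and $\chi_E$.

To see that $\hat\theta$ is well defined, let
$G=\{\dist(0,\cB)>3\}$, an event of probability at least $1-Ce^{-bN}$.
Take $\phi=0$, $P=0$ and $s=1$ in (\ref{eq:lang}). On $G$ we have
$\Us=V+\bz$ on the ball, and the solution has norm at most
$2|\nabla\bz(0)|\le2\eta<\rho$. By (\ref{eq:lip}) it is the unique
minimum of $f_E$ there. When $q=0$, Bernstein's inequality and chaining
over nets of $\Omega$ give $\sup_\Omega|\bz|<\rho^2/K$ outside an event
of exponentially small probability, provided $c_0$ is small. By (H1),
$\hat\theta$ is then the maximum likelihood estimator.

\begin{theorem}\label{th:terms}
Under the hypotheses of Theorem~\ref{th:main}, suppose also that
$d\le N^{1-\delta}$ for a fixed $\delta>0$. Then on $G$, with constants
that may depend on $\delta$,
\begin{gather}
c^E_{-1}-c^N_{-1}=\frac WN+\cO\Bigl(\frac dN\Bigr),\qquad
\frac{c^E_k-c^N_k}{d^{k+1}}=\cO\Bigl(\frac1{\sqrt N}+\frac dN\Bigr)
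\quad(k\ge0),\label{eq:terms}\\
\chi_E=\frac n2\ln N+\sum_{k=-1}^{L-1}\frac{c^E_k}{N^k}
+\cO\Bigl(\frac{d^{L+1}}{N^L}\Bigr)\qquad(L\ge1).\label{eq:resum}
\end{gather}
\end{theorem}
\pf Let $c_k(\tau)$ be the coefficients of
$\frac12|\theta|^2+V+\tau\bz$ at its minimum near the origin, and let
$c_{k,j}$ be the Taylor coefficients of $c_k(\tau)$ at $\tau=0$. Then
$c_k^E-c_k^N=c_k(1)-c_k(0)$, with $W/N$ added when $k=-1$. We claim that
for $j,M\ge1$,
\begin{equation}\label{eq:claim}
c_{k,j}=\cO(d^{k+1}\eps^j),\qquad
c_k(1)-\sum_{j<M}c_{k,j}=\cO(d^{k+1}\eps^M)\quad\mbox{on }G .
\end{equation}

Put $A=\nabla^2(V+\bz)(\hat\theta)$, so that $\|A\|\le\frac12$ on $G$.
Take even integers $M\le m_1\le m_2\le m_3$, and make three replacements
in $c_k(1)$, in this order.
\begin{itemize}
\item[(i)] Replace $(I+A)^{-1}$ and $\ln\det(I+A)$ by their Taylor
polynomials in $A$ of degree $m_1+1$.
\item[(ii)] Replace $V+\bz$, $\ln w_0$ and their derivatives at
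$\hat\theta$ by their Taylor polynomials of degree $m_2$ about the
origin.
\item[(iii)] Replace $\hat\theta$ by $\sum_{j\le m_3}\theta_{[j]}$,
computed with $\phi=0$, $P=0$ and $s=1$.
\end{itemize}
These steps subdivide edges and attach trees. Apart from the constant
$c_{0,0}$ when $k=0$, the result is therefore a finite combination of
closed networks in which the cycles and the vertices of $\ln w_0$ number
$k+1$ together. By Lemma~\ref{lem:count}(b), those with $j$ noisy
vertices are $\cO(d^{k+1}\eps^j)$. For a fixed sample, the same
replacements change $c_k(\tau)$ by $O(\tau^M)$. So for $j<M$ the terms
with $j$ noisy vertices add up to $c_{k,j}$. To prove (\ref{eq:claim}) it
remains to make the errors of replacement smaller than any given power of
$1/N$.

Say that a random tensor has {\it entries of order $a$} if its entry
$(\mu_1,\ldots,\mu_m)$ is $\cO(a\prod_l|e_{\mu_l}|_J)$ on $G$. By
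H\"older's inequality and (\ref{eq:norms}), a complete contraction of
such tensors along $m$ edges is $\cO(d^m\prod a)$. The tensors replaced
in (ii) have entries of order at most $d$. Their errors in (ii) have
entries of order $d\eps^{m_2}$, by Lemma~\ref{lem:stable} and the
stability of $\hat\theta$. Their errors in (iii) have entries of order
$d^{1+m_2}\eps^{m_3}$, by Lemma~\ref{lem:lang} and the Cauchy--Schwarz
inequality. Since $\eps\le N^{-\delta/2}$, both errors are as small as we
please if $m_2$ and then $m_3$ are large.

Apply (ii) and (iii) to $\Tr A^m$ for even $m$. Each network that results
has one cycle and at least $m$ noisy vertices, because
$\nabla^2V(0)=0$. Hence $\|A\|^m\le\Tr A^m=\cO(d\eps^m)$ on $G$. The
error in (i) for the determinant is at most $\Tr A^{m_1+2}$. For the
inverse it is $A\,[A^{m_1}(I+A)^{-1}]\,A$, which has entries of order
$d^2\eps^{m_1}$ since $Ae_\mu=\cO(\sqrt d\,|e_\mu|_J)$. It enters graphs
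whose shapes depend only on $k$, so a large $m_1$ suffices. This proves
(\ref{eq:claim}).

After its cycles are cut, a network with one noisy vertex is a sum of
terms $\nabla^m\bz(0)[v_1,\ldots,v_m]$ with deterministic $v_l$. These
are centered sample means, so $c_{k,1}=\cO(d^{k+1}/\sqrt N)$. Also
$c_{-1,1}=0$. Now (\ref{eq:claim}) with $M=2$ gives (\ref{eq:terms}).

For (\ref{eq:resum}), fix $n$, $N$ and the sample, and let $\tau\to0$ in
\[
\mathcal F(\tau)=-\ln\int e^{-N\tau^{-2}\kappa U_\tau}\,
dN(0,\tau^2I/N).
\]
For small $\tau$ the function $\kappa U_\tau$ satisfies (\ref{eq:lip}).
By Taylor's theorem and contraction, the solution of
$\theta=\tau\phi-s\cG\nabla(\kappa U_\tau)(\theta)$ has the asymptotic
expansion $\sum_j\tau^j\theta_{[j]}$ in every moment over $\phi$. The
analogue of (\ref{eq:thermo}) then gives
$\mathcal F(\tau)\sim\sum_j\tau^{j-2}Q_j$. On the other hand, Laplace's
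method applies with $\nu=N/\tau^2$, uniformly in the small parameter
$\tau$ in the exponent. Asymptotic expansions are unique, so as formal
series
\begin{equation}\label{eq:formal}
c_{0,0}+\sum_j\tau^{j-2}Q_j=\sum_{k,j}N^{-k}\tau^{2k+j}c_{k,j}.
\end{equation}
We have $\chi_E=Nf_E(0)+\frac n2\ln N+c_{0,0}+F$. Apply
Lemma~\ref{lem:series} with $M=2L+1$, and use (\ref{eq:formal}) up to the
power $\tau^{2L-1}$. For each $k<L$ apply (\ref{eq:claim}) with
$M=2L-2k$. Each error is $\cO(N^{-k}d^{k+1}\eps^{2L-2k})=\cO(d^{L+1}/N^L)$.
$\Box$

\section{Interpretation of The Results}
\label{sec:meaning}

\subsection{The First Correction and The Limit Law}

If $q=0$ and $t$ belongs to the family, then $a_0=-n/2$, the constant of
Clarke and Barron.(\cite{clarke}) Otherwise it is the trace familiar from
misspecified models.(\cite{wat}) The next term is the one asked for in
\cite{bala}. By (\ref{eq:formal}) it comes from $c_{-1,3}$, $c_{-1,4}$
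and $c_{0,2}$. In our coordinates let $z_k=\nabla^k\zeta_1(0)$,
$V_k=\nabla^kD(0)$, $\Pi_k=-\nabla^k\ln w_0(0)$ and
$y=z_2[z_1]-\frac12V_3[z_1^2]$, where powers denote repeated arguments.
Expanding the minimum and the Hessian in $\tau$ gives
\begin{align*}
a_1={}&\EE\bigl\{\tfrac12z_2[z_1^2]-\tfrac16V_3[z_1^3]\bigr\}
+\EE_{\rm Gauss}\bigl\{\tfrac1{24}V_4[z_1^4]-\tfrac16z_3[z_1^3]
-\tfrac12|y|^2\bigr\}\\
&+\EE\bigl\{\tfrac12\Tr\bigl(V_3[y]+\tfrac12V_4[z_1^2]-z_3[z_1]\bigr)
-\tfrac14\Tr\bigl((z_2-V_3[z_1])^2\bigr)\bigr\}\\
&+\EE\bigl\{\Pi_1[y]+\tfrac12\Pi_2[z_1^2]\bigr\}.
\end{align*}
Under $\EE_{\rm Gauss}$ the $z_k$ are jointly Gaussian, with their true
covariances.

Theorem~\ref{th:main} also gives a limit law. Suppose that $d\to\infty$,
$d/N\to0$ and $\Tr\Sigma^2\ge cd$ in our coordinates. Then
\begin{equation}\label{eq:clt}
\frac{\chi_E-W-\EE\chi_E}{(\frac12\Tr\Sigma^2)^{1/2}}
\longrightarrow N(0,1)\quad\mbox{in distribution}.
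\end{equation}
Indeed, $d/\sqrt N=o(\sqrt d)$, and the diagonal part of
$|\xi|^2=N^{-1}\sum_{i,j}y_i\cdot y_j$ fluctuates by $\cO(d/\sqrt N)$.
The rest is a degenerate $U$-statistic. By a theorem of Hall it is
asymptotically normal if
$[\Tr\Sigma^4+N^{-1}\EE(y_1\cdot y_2)^4]/(\Tr\Sigma^2)^2\to0$.(\cite{hall})
Here that ratio is $O(1/d+1/N)$.

\subsection{Some Families That Satisfy The Hypotheses}

Consider a regression with $\ell=f(y,x\cdot\Theta)$, up to a term free of
$\Theta$. Suppose that the derivatives of $f$ of order two and higher in
its last argument are bounded. Suppose also that
$\partial_2f(y,x\cdot\Theta^*)$ and the variables $x\cdot u$ with
$|u|_J\le1$ are uniformly sub-Gaussian. Then
$S_k\le C\prod_j|x\cdot u_j|$, which gives (H2) and the increment bound
in (H1). The covariates may be dependent and the model may be wrong. The
growth condition in (H1) is automatic when $D$ is convex, since it holds
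near the origin and $\Omega$ is bounded. Outside regression, (H2) holds
for a mixture of a bounded number of unit covariance Gaussians with
unknown bounded means, if the data are sub-Gaussian and $\tilde J$ is
bounded below. The reason is that $\ln\sum_ae^{r_a}$ has bounded
derivatives.

For an example with $n$ far larger than $N$, take logistic regression
with standard Gaussian covariates in $\RR^n$ and a true coefficient
vector of length at most one. Give the coefficients independent centered
Gaussian priors with variances $\mu^{-\alpha}$, $\mu=1,\ldots,n$, where
$\alpha>1$. Let $\Omega$ be a ball of large fixed radius. The risk at
$\Theta$ is at least $c|\Theta|$, and the risk at $\Theta^*$ is at most
that of the zero vector. So $\Theta^*$ is bounded, $\tilde J$ is
comparable to the identity in the original coordinates, and
$d\le CN^{1/\alpha}$. As soon as $L>1/(\alpha-1)$, formula
(\ref{eq:mean}) gives the Bayes redundancy $\EE\chi_E$ with an
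{\it additive error that tends to zero, uniformly in $n$}.

\subsection{The Errors Cannot Be Improved}

Take linear regression with unit noise, standard Gaussian covariates,
true coefficient zero, and the uniform prior on the unit ball. Then
$d=n$, and the $a_k$ do not depend on $N$. We may therefore identify them
by fixing $d$ and letting $N\to\infty$. Let $\hat\Sigma$ be the sample
second moment matrix of the covariates. The $c_k^E$ and $c_k^N$ vanish
for $k\ge1$, so up to errors smaller than any power of $1/N$,
\[
\chi_E-\chi_N=W-\tfrac12\xi^T\hat\Sigma^{-1}\xi
+\tfrac12\ln\det\hat\Sigma .
\]
The quadratic form is chi-squared with $d$ degrees of freedom. Bartlett's
decomposition of the Wishart determinant gives
\[
\sum_ka_kN^{-k}\sim-\frac d2+\frac12\sum_{j=0}^{d-1}
\Bigl[\frac{\Gamma'}{\Gamma}\Bigl(\frac{N-j}2\Bigr)-\ln\frac N2\Bigr].
\]
Hence for $k\ge1$, $a_k$ is a polynomial in $d$ with leading term
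$-d^{k+1}/(2k(k+1))$. Apply (\ref{eq:mean}) with $L+1$ in place of $L$.
It shows that the remainder after $L$ terms has exact order
$d^{L+1}/N^L$ whenever $d$ is large and $d/N$ is small. In particular,
the uncorrected formula $\EE\chi_E=\chi_N-d/2+o(1)$ fails when $d^2/N$
tends to a positive limit.

In the same example with $d$ fixed, $\sqrt N$ times the variable in
(\ref{eq:fluct}) converges in law to $\frac12\Tr H(I+gg^T)$. Here $H$ is
the Gaussian limit of $\sqrt N(\hat\Sigma-I)$ and $g$ is an independent
standard normal vector. The variance of this limit is
$\frac12\EE\Tr(I+gg^T)^2\ge d^2/2$. So the bound (\ref{eq:fluct}) is also
attained.

\subsection{Relationship to Earlier Work}

For a fixed family, Theorem~\ref{th:terms} gives the conclusion of
Balasubramanian's theorem with a rate and a remainder bound. Our moment
and growth conditions take the place of his equicontinuity and
consistency assumptions. Higher order expansions in fixed dimension are
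accessible by classical methods. What is new here is that the estimates
are uniform in $n$ and $d$.

For arbitrary families, Haussler and Opper bound the Bayes redundancy
above and below by integrals of the type of the razor.(\cite{ho}) Such
bounds identify rates of growth, and do not give a vanishing additive
error. Watanabe's theory compares the evidence with the razor for a fixed
singular family.(\cite{wat}) That case is excluded here by (H1).

Shun and McCullagh observed formally that in high dimension one should
expand the logarithm of a Laplace integral.(\cite{shun}) Rigorous
approximations of the evidence first required $n^3\ll N$, up to
logarithms (\cite{bdt}, \cite{tr}), and then $n^2\ll N$.(\cite{kats})
Spokoiny treated the leading Gaussian approximation in terms of an
effective dimension, under a cubic condition.(\cite{spok}) The closest
result to ours is that of Katsevich and Katsevich.(\cite{kk}) It has the
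form of (\ref{eq:resum}), for integrands with bounded derivative tensors
and with $n$ in place of $d$. None of these results gives a deterministic
expansion such as (\ref{eq:mean}), or the description (\ref{eq:fluct}) of
the fluctuations. Portnoy proved a normal limit like (\ref{eq:clt}) for
the likelihood ratio statistic in exponential families, with the
classical centering and $n=o(N^{2/3})$.(\cite{port}) For generalized
linear models with independent covariates and product priors, the leading
order of the evidence is known at any ratio $n/N$.(\cite{barbier}) Our
theorems do not reach large ratios $d/N$.

Several of our tools are borrowed. The tree expansion of a Langevin
equation is the stochastic quantization of Parisi and Wu (\cite{pw}),
which Shen, Zhu and Zhu used to bound remainders in field
theory.(\cite{szz}) Deleting one outcome is the cavity method, used in
high dimensional regression by El Karoui and his
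collaborators.(\cite{elk}) Lemma~\ref{lem:rough} is a dimension free
relative of the uniform convergence theorem of Mei, Bai and
Montanari.(\cite{mbm}) Its use of Gaussian perturbations comes from
PAC-Bayesian arguments such as those of \cite{zhiv}.

\section{Conclusion}

We have compared the Bayesian evidence with the razor for regular
families with any number of parameters. As long as the effective
dimension is a small fraction of the sample size, the expected difference
has an expansion to all orders in $d/N$. Its fluctuations are those of
the log loss at the peak and of one quadratic form in the score. Both
statements have errors of optimal order. We have proved convergence of
the individual Laplace coefficients only for $d\le N^{1-\delta}$, and we
do not know whether it holds for all $d=o(N)$ under the same hypotheses.

\end{document}
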